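# Approximating Metric Freight Car Dispatching: A Constant for Each Substitution Table, but No Universal Constant unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

**Abstract**

In freight car dispatching, empty cars are sent to customer demands at minimum transport cost. A substitution table says which car types may serve a demand and at which exchange rates. We study the metric case, in which the costs form a metric and every car can reach every demand in time. We show that for every large $k$ there is a fixed table with at most $k$ types for which no polynomial algorithm achieves the ratio $k/5000$, unless NP ⊆ BPP. The table merely assigns a length to each car type. Our construction also applies to metric unsplittable facility location with uniform hard capacities. Under the same assumption, for every $0<a<1/5$ and every sufficiently small $\varepsilon$, the ratio $\varepsilon^{-a}$ cannot be achieved even if capacities may be exceeded by a factor $1+\varepsilon$. This rules out an $(O(1),1+\varepsilon)$-approximation with an absolute constant. On the positive side, for every fixed table we give a polynomial algorithm for metric dispatching that violates no constraint and whose ratio depends only on the table.

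*Keywords:* transportation, dispatching, generalized assignment, facility location, complexity, approximation

## 1. Introduction

A cargo railway has to move its empty cars to the customers who have ordered them. An order can usually be served by several car types, and not always car for car: two short cars may replace a long one. Engels and Schrader [8] showed that such exchange rates make it NP-complete even to find a feasible dispatching under a general timetable. For the rates $1$ and $\frac12$ of their application they gave a 4-approximation, assuming the triangle inequality and a timetable that permits redispositions. This raises the question of what these assumptions achieve for general exchange rates.

The question is shared with facility location. If each car type has a length, dispatching is the assignment of unsplittable clients to capacitated facilities. Rounding a linear program [19] costs nothing, but may overload each facility by one client. For uniform capacities, Bateni and Hajiaghayi [2] obtained the ratio $O(\log n)$ with capacity violation $1+\varepsilon$. Behsaz, Salavatipour and Svitkina [3] obtained the ratios $9$ and $29.315$ with violations $\frac32$ and $\frac43$, and proposed an $(O(1),1+\varepsilon)$-approximation, or at least an $(f(\varepsilon),1+\varepsilon)$-approximation, as the next goal. We know of no earlier hardness result in which the ratio grows as $\varepsilon\to0$.

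Our main result is that no universal constant exists for either problem unless NP ⊆ BPP. Section 2 proves the hardness of an auxiliary labelling problem. From it we derive a lower bound for metric dispatching that is linear in the number of car types (Section 3, Theorem 6), and a lower bound for facility location that is polynomial in $1/\varepsilon$ (Section 4, Theorem 7). Section 5 shows that each fixed table nevertheless admits a constant ratio for metric dispatching (Theorem 11). The two bounds do not match: our constant depends on the exchange rates as well as on the number of types, and we do not estimate it.

We use the model of [8]. A *supply* $s_i$ consists of $n_i$ cars of type $t_i$ at location $l_i$. A *demand* $d_j$ has a type $t_j$, a location $l_j$ and a *size* $n_j\in\mathbb N$. The *substitution table* $\mathcal S$ lists the allowed pairs of car type and demand type, each with a positive rational *valency* $v(t_i,t_j)$. A *feasible dispatching* consists of integers $n_{ij}\ge0$, vanishing on pairs that are not allowed, with

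$$\sum_j n_{ij}=n_i\quad\text{for all } s_i,\qquad \sum_i v(t_i,t_j)\,n_{ij}\le n_j\quad\text{for all } d_j .$$

The cars sent to a demand are its *load*. An instance is *metric* if every supply is in time for every demand and a dispatching costs $\sum n_{ij}\,r(l_i,l_j)$ for a metric $r$ on the set $X$ of locations. We write MDP$(\mathcal S)$ for the problem of finding a cheapest feasible dispatching in a metric instance with the fixed table $\mathcal S$. Finally, $[n]=\{1,\dots,n\}$.

## 2. Complexity of a Labelling Problem

We reduce from the following problem.

> [2-to-2] Given a list of constraints $(u,v,\pi_1,\pi_2)$, where $u\ne v$ are variables and $\pi_1,\pi_2$ are permutations of $[R]$. A labelling $L$ satisfies the constraint if $L(v)\in\{\pi_1(L(u)),\pi_2(L(u))\}$. Distinguish whether some labelling satisfies a $1-\zeta$ fraction of the constraints or every labelling satisfies at most a $\zeta$ fraction.

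For every $\zeta>0$ there is an $R$ for which this is NP-hard. This is the 2-to-2 Games Theorem [6, 13]; it also follows from [17].

We also need an inequality of Dinur, Mossel and Regev [7, Theorem 3.1], combined with Gaussian hypercontractivity [16]. Fix $q$ and $0<\rho<1$. Let $x\in[q]^R$ be uniform, and let $y$ keep each coordinate of $x$ with probability $\rho$ and redraw it uniformly otherwise. For every $\varepsilon_0>0$ there are $\kappa$ and $\delta_0>0$, independent of $R$, with the following property. Call a coordinate *influential* for a function if its degree-$\kappa$ influence is at least $\delta_0$. If $f,f':[q]^R\to[0,1]$ have means at most $\mu$ and no common influential coordinate, then

$$\mathbb E[f(x)f'(y)]\le\mu^{2/(1+\rho)}+\varepsilon_0. \tag{1}$$

Each such function has at most $\kappa/\delta_0$ influential coordinates.

A *cube game* of dimension $m$ is a multigraph on a set $W$ of $N$ variables with the following data. Each variable $w$ has a sign vector $\xi(w)\in\{\pm1\}^m$, and all sign vectors occur equally often. The sign vectors at the ends of an edge differ in exactly one coordinate, the *direction* of the edge. Each edge $e=(w,w')$ carries a permutation $\pi_e$ of $[q]$. A labelling $a:W\to[q]$ *satisfies* $e$ if $a(w')=\pi_e(a(w))$.

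The *label graph* $G$ has vertex set $W\times[q]$ and an edge from $(w,a)$ to $(w',\pi_e(a))$ for every $e=(w,w')$ and every $a$. Its vertices inherit their sign vectors from $W$. A vertex set is *$t$-thin* if it has at most $t$ vertices over each variable.

The next lemma uses the test of [12] and the random sparsification of [20], with a count as in [14]. We additionally symmetrize the test over all permutations of $[q]$, which controls several labels per variable at once.

**Lemma 1.** *For every $m\ge2$ there is a $\Delta$ such that for all $t\in\mathbb N$ and $\theta>0$ there are a $q$ and a randomized polynomial reduction from SAT to cube games of dimension $m$, with $q$ labels and maximum degree at most $\Delta$, for which the following holds with probability at least $\frac23$.*

*(i) If the formula is satisfiable, there is a labelling whose satisfied edges contain, in each direction, a matching that misses at most $N/m^2$ variables.*

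*(ii) Otherwise, every $t$-thin set $A$ spans at most $(1+\frac1m)|A|+\theta N$ edges of $G$.*

**Proof:** Put
$$\rho=\frac1{3(m+1)},\qquad \gamma=\frac1{3m^2},\qquad d=\Big\lceil\frac{12}{\rho\gamma}\Big\rceil,\qquad \Delta=\frac{md}{\gamma}.$$
Let $q$ be large in terms of $m,t,\theta$. Put $\varepsilon_0=q^{-2t}/2$ and take $\kappa,\delta_0$ from (1). We start from a [2-to-2] instance with $\zeta\le\min\{\gamma/2,\ \varepsilon_0(\delta_0/2\kappa)^2\}$.

Let $W_0$ consist of the triples $(v,c,x)$, where $v$ is a variable, $c\in[\deg v]$ and $x\in[q]^R$. Let $N_0=|W_0|$. A *random edge* is drawn as follows, with all unspecified choices uniform.

1. Choose a constraint, an order $(u,v)$ of its variables, and one of its two permutations $\pi$, inverted if the order is reversed.
2. Choose $x\in[q]^R$. For each $i$, let $y_{\pi(i)}=x_i$ with probability $\rho$, and draw $y_{\pi(i)}$ afresh otherwise.
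3. Choose indices $c,c'$ and permutations $\sigma,\tau$ of $[q]$. Join $w=(u,c,\sigma\circ x)$ to $w'=(v,c',\tau\circ y)$ with the permutation $\tau\sigma^{-1}$.

Both ends are uniform in $W_0$. Set $W=W_0\times\{\pm1\}^m$. For each edge $\xi\xi'$ of the cube, draw $dN_0$ independent random edges between $W_0\times\{\xi\}$ and $W_0\times\{\xi'\}$. This gives $mdN/2$ edges. Finally delete all edges at variables of degree greater than $\Delta$. There are at most $\gamma N$ such variables.

*(i)* Let $L$ satisfy a $1-\zeta$ fraction of the constraints, and give all copies of $(v,c,x)$ the label $x_{L(v)}$. In each constraint designate one permutation, obeyed by $L$ if possible. Consider the event that step 1 chooses the designated permutation and step 2 keeps coordinate $L(u)$. It has probability $\rho/2$ and is independent of the constraint. Conditioned on it, both ends remain uniform, and the edge is satisfied whenever the constraint is.

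Hence, if $I,I'\subseteq W_0$ and $|I|+|I'|\ge(1+\gamma)N_0$, a random edge is a satisfied edge from $I$ to $I'$ with probability at least $\frac\rho2(\gamma-\zeta)\ge\rho\gamma/4$. For a given cube edge, the probability that some such pair $I,I'$ receives no satisfied edge is at most $4^{N_0}e^{-3N_0}\le e^{-N_0}$.

Since $N_0\ge q$, with probability at least $\frac23$ this happens for no cube edge. By König's theorem, each cube edge then carries a satisfied matching of size at least $(1-\gamma)N_0$. After the deletion, the matching in each direction misses at most $3\gamma N=N/m^2$ variables.

*(ii)* Fix a $t$-thin set $A$ and a cube edge. On the two copies of $W_0$, the set $A$ defines lists $A(w),A'(w')\subseteq[q]$ of size at most $t$. Let $Y\le t$ be the number of edges inside $A$ that one random edge contributes to $G$. For $J\subseteq[q]$ with $1\le|J|=j\le t$ put
$$f_{u,J}(x)=\Pr_{c,\sigma}\big[\sigma(J)\subseteq A(u,c,\sigma\circ x)\big],$$
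and define $f'_{v,J}$ from $A'$ in the same way. For uniform $x$, the point $\sigma\circ x$ is independent of $\sigma$. So these functions have mean at most $\binom tj/\binom qj\le(t/q)^j$. If $Y\ge j$, some $J$ has $\sigma(J)\subseteq A(w)$ and $\tau(J)\subseteq A'(w')$. Therefore
$$\Pr[Y\ge j]\le\sum_{|J|=j}\mathbb E\big[f_{u,J}(x)f'_{v,J}(y)\big].$$

Fix $J$. Call the outcome of step 1 exceptional if some $i$ is influential for $f_{u,J}$ while $\pi(i)$ is influential for $f'_{v,J}$. Label each variable $v$ by a random coordinate that is influential for $f_{v,J}$ or $f'_{v,J}$, if there is one. This satisfies each constraint with an exceptional outcome with probability at least $(\delta_0/2\kappa)^2$. Exceptional outcomes therefore have probability at most $\varepsilon_0$. By (1) and $2/(1+\rho)\ge2-2\rho$,
$$\Pr[Y\ge j]\le q^j\Big((t/q)^{2j/(1+\rho)}+2\varepsilon_0\Big)\le2\big(t^2q^{-1+2\rho}\big)^j .$$

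Let $\lambda=q^{1-3\rho}$, so that $\lambda^{1+1/m}=q$. For large $q$ we have $t^2q^{-\rho}\le\frac12$ and hence $\mathbb E[\lambda^Y]\le3$. By independence and Markov's inequality, $A$ violates (ii) with probability at most $3^{mdN/2}q^{-|A|}\lambda^{-\theta N}$. Moreover $\sum_Aq^{-|A|}\le(1+1/q)^{qN}\le e^N$. The total failure probability is thus at most $(e\,3^{md/2}\lambda^{-\theta})^N$, which is below $\frac13$ for large $q$. □

Graphs with barely more edges than vertices behave locally like trees, a fact familiar from integrality gap constructions [1]. We need it in the following form.

**Lemma 2.** *Let $m$ be even, and let $H$ be a subgraph of $G$ in which every vertex set $A$ spans at most $(1+\frac2m)|A|$ edges. Then there is a map $y:V(H)\to[-\frac m2,\frac m2]^m$ with*
$$\langle\xi(v),y(v)\rangle\ge m^2/4\ \text{ for all vertices } v,\qquad \|y(u)-y(v)\|_\infty\le4\ \text{ for all edges } uv .$$

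**Proof:** By Hall's condition there is a fractional matching of the edges of $H$ to their ends that covers each edge to the extent $1/(1+\frac2m)$. Write it as a distribution over matchings. Each edge is then unmatched with probability at most $2/m$.

For a given matching, let $p(v)$ be the other end of the edge matched to $v$, and let $p(v)=v$ if there is none. Define
$$y(v)=\mathbb E\sum_{j=0}^{m/2-1}\xi(p^j(v)).$$
Since $\langle\xi(v),\xi(p^j(v))\rangle\ge m-2j$, the first inequality holds. If the edge $uv$ is matched, say $p(u)=v$, the sums for $u$ and $v$ differ by $\xi(u)-\xi(p^{m/2}(u))$. Otherwise they differ by at most $m$ in each coordinate. Hence $\|y(u)-y(v)\|_\infty\le2+\frac2m\cdot m=4$. □

## 3. Complexity of the Metric Dispatching Problem

Let $m\ge4$ be a power of two, let $b\in\{2,m\}$, and write $m=b^h$. This section uses $b=m$ and the next one uses $b=2$. We apply Lemma 1 with $t$ and $\theta$ chosen so that

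$$(\Delta+1)^{m^2}\,(m^2/t+m\theta)\le\tfrac12. \tag{2}$$

The idea is that every variable activates one of its labels. An activated vertex releases $m$ cars, one for each coordinate of its sign vector, and each of them has to meet a car of the opposite sign. In case (i) of Lemma 1 nearly all of them travel one edge. In case (ii) the map of Lemma 2 will certify a cost of order $m^2$ per variable.

The locations are the vertices of $G$ and one *home* for each variable $w$, again denoted by $w$. Edges of $G$ have length $1$, and home $w$ is joined to each $(w,a)$ by an edge of length $m$. The metric $r$ is the shortest path distance, truncated at $m^2$. A variable is *even* if $\xi(w)$ has an even number of negative entries.

Subdivide $[m]$ recursively into $b$ equal intervals, down to singletons. We call the resulting intervals *blocks*, including $[m]$ itself. We use the following *commodities*.

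| Commodity | Indices | Mass |
|---|---|---|
| $T_l$ | $1\le l\le h$ | $mb^l$ |
| $P_I$ | $I$ a block | $\lvert I\rvert$ |
| $Q_{i,s,l}$ | $i\in[m]$, $s=\pm1$, $1\le l\le h$ | $b^l$ |
| $Z_I$ | $I$ a block | $2m\lvert I\rvert$ |

We also write $T_0=P_{[m]}$ and $Q_{i,s,0}=P_{\{i\}}$. There are five kinds of *reactions*, where $1\le l\le h$ and $I'$ runs over the $b$ children of a block $I$:

- (R1) $T_l\to b\,T_{l-1}$
- (R2) $P_I\to\sum_{I'}P_{I'}$
- (R3) $b\,Q_{i,s,l-1}\to Q_{i,s,l}$
- (R4) $Q_{i,1,h}+Q_{i,-1,h}\to Z_{\{i\}}$
- (R5) $\sum_{I'}Z_{I'}\to Z_I$

Each reaction preserves mass, has a single term on one side, and has at most $b+1$ terms counted with multiplicity.

We encode the reactions by car lengths, in the manner of the classical reductions to partition problems [10]. Let $n$ be the number of commodities. By the Bose–Chowla theorem [4], there are positive integers $s_c\le(2n)^{b+1}$, one for each commodity $c$, such that a multiset of at most $b+1$ of them is determined by its cardinality and its sum. Put $K=2m^2(b+1)+1$.

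Each commodity $c$ has two car types: a *blank* one with *code* $Ks_c$ and a *marked* one with code $Ks_c+\operatorname{mass}(c)$. Let $\Lambda$ be one more than $4(b+1)$ times the largest code. The *length* of a car is $\Lambda$ plus its code. There is a single demand type, every car is allowed for it, and the valency of a car is its length. This table depends only on $m$ and $b$.

Each reaction has two *admissible* loads, both with one car per term. In the *idle* load the products are marked and the reactants are blank. In the *fired* load the roles are reversed. Both have the same total length. A *switch* is a demand of this size together with a supply of the idle load at the same location.

At each vertex $v$ of $G$ we install $m$ switches for every reaction, except that (R3) is installed only for $s=\xi_i(v)$. The homes are equipped as follows.

- Every home supplies one marked and two blank cars $T_h$. It has a demand whose admissible load is three blank cars $T_h$.
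- Every even home also supplies three blank cars $Z_{[m]}$. It has a second demand, whose admissible load is one marked and two blank cars $Z_{[m]}$.

The size of each home demand is the length of its admissible load.

**Lemma 3.** *A load with the same number of cars and the same total code as an admissible load of a demand is itself admissible for it. In a feasible dispatching all loads are admissible.*

**Proof:** The masses of at most $b+1$ cars add up to less than $K$. So the total code determines both $\sum s_c$ and the total mass of the marked cars, and the former determines the commodities. For a home demand this proves the first claim. For a switch, the marked mass must equal the mass of the side with a single term. Hence either this term alone or exactly the other terms are marked.

The total length supplied exceeds the total size demanded by $N\cdot m^2-\frac N2\cdot2m^2=0$. A feasible dispatching therefore fills every demand exactly. A demand has size $j\Lambda+e$ with $j\le b+1$ and $0\le e<\Lambda$. It cannot hold $j+1$ cars and is not filled by fewer than $j$. Its load thus has $j$ cars and total code $e$. □

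**Lemma 4.** *In case (i) of Lemma 1 there is a feasible dispatching of cost at most $5mN$.*

**Proof:** Each demand receives the same commodities as are supplied with it. It thus suffices to describe the fired switches and the movements of marked cars, and to let one blank car travel opposite to each marked one.

Let $a$ be the labelling and $v_w=(w,a(w))$. Send the marked $T_h$ from home $w$ to $v_w$. There, (R1) turns it into $m$ cars $T_0$, then (R2) yields $m$ cars $P_{\{i\}}$ for each $i$, and (R3) yields one car $Q_{i,\xi_i(w),h}$ for each $i$. No reaction is needed more than $m$ times.

For each direction $i$, extend the given matching to a perfect matching of variables whose sign vectors differ exactly in coordinate $i$. This adds at most $N/(2m^2)$ pairs. In each pair, send the car $Q_{i,\cdot,h}$ from the vertex of the odd variable to that of the even one. For even $w$, the vertex $v_w$ now has both signs for every $i$. It fires (R4) and (R5) and sends the resulting $Z_{[m]}$ home.

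The marked cars travel at most
$$mN+m\Big(\frac N2+\frac N{2m^2}\,m^2\Big)+m\,\frac N2=\frac52\,mN .$$
The blank cars travel the same distance. □

For the converse we construct prices. A *journey* is an ordered pair $(x,x')$ of distinct locations, and its length is $r(x,x')$.

**Lemma 5.** *Suppose that case (ii) of Lemma 1 holds, and consider a family of journeys of total length at most $m^2N/2$. Then there are prices $\Phi_c(x)$ for all commodities $c$ and locations $x$ such that:*

*(a) $|\Phi_c(x)-\Phi_c(x')|\le6\,r(x,x')$ for every $c$ and every journey $(x,x')$.*

*(b) If a vertex of $G$ is an end of a journey, then in every reaction installed there the products have at least the total price of the reactants.*

*(c) $\Phi_{Z_{[m]}}=0$ and $\Phi_{T_h}\ge0$ everywhere, and $\Phi_{T_h}(w)=m^2/4$ for at least $N/2$ homes $w$.*

**Proof:** For each journey of length less than $m$ fix a shortest path, which necessarily lies in $G$. Let $V_0$ consist of the vertices of $G$ that lie on these paths or are ends of journeys. A journey contributes at most twice its length, so $|V_0|\le m^2N$.

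Call a variable *crowded* if more than $t$ vertices of $V_0$ lie over it. There are at most $m^2N/t$ crowded variables, and the part $V_1$ of $V_0$ over the other variables is $t$-thin.

Write $e(A)$ for the number of edges spanned by $A$, and let $A_0\subseteq V_1$ maximize $e(A_0)-(1+\frac2m)|A_0|$. The maximum is nonnegative, so (ii) gives $|A_0|\le m\theta N$. Since $e(A\cup A_0)\ge e(A)+e(A_0)$ for $A\subseteq V_1\setminus A_0$, every such $A$ satisfies $e(A)\le(1+\frac2m)|A|$.

Call a variable *bad* if it is crowded or has a vertex in $A_0$. Let $V_{\rm bad}$ be the part of $V_0$ over bad variables, and let $H$ be the graph induced by $V_0\setminus V_{\rm bad}$. Take $y$ from Lemma 2, and put $y=0$ at all locations outside $H$. Define $\varphi_{Z_I}=0$ and
$$\varphi_{T_l}=\frac{mb^l}4\quad(l\ge0),\qquad \varphi_{P_I}=\frac1m\sum_{i\in I}\xi_iy_i\quad(I\ne[m]),\qquad \varphi_{Q_{i,s,l}}=\frac{b^l}m\,s\,y_i\quad(l\ge1).$$

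At a vertex of $H$, every installed reaction has equal values on its two sides, with one exception. For (R2) with $I=[m]$, the products have value $\langle\xi,y\rangle/m\ge m/4$, which is the value of the reactant.

All values are at most $m^2/4$ in absolute value, and the nonconstant ones are at most $m/2$. Along an edge of $H$, the value $\varphi_{Q_{i,s,l}}$ changes by at most $4$. The value $\varphi_{P_I}$ changes by at most $5$, since the flipped coordinate contributes at most $1$ and each other coordinate at most $4/m$.

Let $\chi(x)=r(x,V_{\rm bad})/m^2\in[0,1]$, with $\chi=1$ if $V_{\rm bad}$ is empty. Put $\Phi_c=\chi\varphi_c$. Then (b) holds, because $\chi$ vanishes on $V_{\rm bad}$.

If $\chi(w)<1$ for a home $w$, then $w$ is fewer than $m^2$ edges of the cube game away from a bad variable. By (2), at most $N/2$ homes are affected. This gives (c).

For a journey $(x,x')$ of length $\ell$ we have
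$$|\Phi_c(x)-\Phi_c(x')|\le\ell/4+\chi(x')\,|\varphi_c(x)-\varphi_c(x')|,$$
and always $|\varphi_c(x)-\varphi_c(x')|\le m$. If $\ell\ge m$, the last term is therefore at most $\ell$. If $\ell<m$ and the chosen path lies in $H$, it is at most $5\ell$. Otherwise the path meets $V_{\rm bad}$, so $\chi(x')\le\ell/m^2$ and the term is at most $\ell/m$. This proves (a). □

**Theorem 6.** *For every sufficiently large $k$ there is a table $\mathcal S$ with at most $k$ types such that MDP$(\mathcal S)$ has no polynomial $(k/5000)$-approximation unless NP ⊆ BPP. The table has a single demand type, all cars are allowed for it, and all valencies are integers.*

**Proof:** Take $b=m$. There are $4m+3$ commodities and hence $8m+7$ types. Let $m$ be the largest power of two with $8m+7\le k$.

In case (ii), consider a feasible dispatching of cost $C\le m^2N/2$. Apply Lemma 5 to the journeys of the cars that change location. Give a marked car of commodity $c$ the price $\Phi_c(x)$ at $x$, and give blank cars the price zero. Let $\operatorname{net}(x)$ be the price at $x$ of the cars supplied there minus that of the cars delivered there. By (a),
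$$\sum_x\operatorname{net}(x)\le6C .$$

By Lemma 3 all loads are admissible. A vertex of $G$ that is not an end of a journey has $\operatorname{net}(x)=0$. At the other vertices, idle switches contribute zero, and fired switches contribute a nonnegative amount by (b). At a home, $\operatorname{net}(w)=\Phi_{T_h}(w)$. Hence (c) gives $6C\ge m^2N/8$.

So in case (ii) every feasible dispatching costs more than $m^2N/50$. In case (i) the optimum is at most $5mN$ by Lemma 4. An algorithm with ratio $m/250$ would therefore decide SAT with bounded error. Finally, $m/250\ge k/5000$ for large $k$. □

## 4. Assignments with Small Capacity Violation

In *unsplittable facility location with uniform hard capacities*, clients with given sizes and facilities with a common capacity $U$ lie in a metric space. Each facility can be opened at most once, and each client has to be assigned to one open facility. The cost is the opening cost plus the sum of the assignment distances, either unweighted or weighted by the client sizes. An *$(\alpha,\beta)$-approximation* returns, for each feasible instance, a solution with loads at most $\beta U$ that costs at most $\alpha$ times the optimum for capacity $U$.

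We adapt the instance of Section 3 with $b=2$. Now every admissible load has three cars. The *kind* $\sigma$ of a demand is its reaction, or one of the two kinds of home demand. Let $e_\sigma<\Lambda/4$ be the total code of its admissible loads.

- Each car with code $e$ becomes a client of size $4\Lambda+e$.
- Each demand of kind $\sigma$ becomes a facility with capacity $U=17\Lambda$ and opening cost zero.
- For each such demand we add, at its location, a *filler* client of kind $\sigma$ and size $5\Lambda-e_\sigma$.

**Theorem 7.** *Let $0<a<1/5$. For every sufficiently small $\varepsilon>0$, metric unsplittable facility location with uniform hard capacities has no polynomial $(\varepsilon^{-a},1+\varepsilon)$-approximation unless NP ⊆ BPP. This holds for zero opening costs, and for both unweighted and weighted distances.*

**Proof:** There are $O(m\log m)$ commodities, so $U=O(m^5\log^3m)$. Choose $m$ as the largest power of two with $U<1/\varepsilon$. Since all sizes are integers, a load of at most $(1+\varepsilon)U$ is at most $U$.

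The total size still equals the total capacity, so all facilities are filled exactly. Each holds at most four clients. If it holds $j$ cars and $j'$ fillers, the codes contribute less than $\Lambda$ in absolute value, and so $4j+5j'=17$. This forces $j=3$ and $j'=1$. By Lemma 3, the three cars form an admissible load for the kind of the filler.

In case (i), Lemma 4 gives unweighted cost at most $5mN$, with all fillers staying in place.

In case (ii), consider a solution of unweighted cost $C\le m^2N/2$, and apply Lemma 5 to the journeys of all clients that change location. Price the cars as before. The price of a filler of kind $\sigma$ at $x$ is minus the largest price at $x$ of an admissible load for $\sigma$. Then the clients of every facility have total price at most zero. An admissible load has at most two marked cars, so every price changes by at most $12\,r(x,x')$ along a journey $(x,x')$.

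Define $\operatorname{net}$ as before. At a vertex of $G$ that is an end of a journey, (b) says that the idle load is a most expensive load of each installed switch. The clients supplied there thus have total price zero, and $\operatorname{net}(x)\ge0$. At the other vertices $\operatorname{net}(x)=0$. The fillers supplied at a home have price zero, so $\operatorname{net}(w)\ge\Phi_{T_h}(w)$. Hence $12C\ge m^2N/8$.

The gap between the two cases exceeds $m/500$. All sizes lie between $4\Lambda$ and $5\Lambda$, so the gap for weighted distances exceeds $m/625$. For small $\varepsilon$ this is at least $\varepsilon^{-a}$. □

## 5. Approximate Dispatchings for Fixed Substitutions

We now fix an arbitrary table $\mathcal S$ with $k$ car types. Constants in $O(\cdot)$ depend only on $\mathcal S$, numbers in the input may be given in binary, and the notation of Sections 2–4 is no longer in use. Let OPT be the optimal cost.

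Choose $L\in\mathbb N$ such that $L/v$ is an integer for every valency $v$. A demand of size $n\ge(k+1)L$ is equivalent to two demands of sizes $L$ and $n-L$. Indeed, a load either contains cars of one type that fill $L$ exactly, or has total valency less than $kL\le n-L$. We may therefore assume that all sizes are below $(k+1)L$, and store demands with multiplicities.

The *colours* are the car types and the pairs of a demand type and a size. Let $d$ be their number, and let $\mu(x)\in\mathbb N^d$ count the cars and demands at $x$. A *pattern* is the colour vector of one demand together with a feasible, possibly empty, load. Let $A$ be the matrix whose columns are the patterns, $P$ its set of column indices, and $M=A\mathbb N^P$.

For $f:X\to\mathbb R^d$ with $\sum_xf(x)=0$, let $\|f\|$ be the sum over the colours of the minimum cost of transporting $f^+$ to $f^-$. A feasible dispatching yields a function $\lambda:X\to\mathbb N^P$ for which $\|\mu-A\lambda\|$ is at most its cost.

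Conversely, any such $\lambda$ yields a feasible dispatching of cost $O(\|\mu-A\lambda\|)$. We transport cars and demands integrally, form the patterns, and send each pattern back to the location of its demand. Since patterns have bounded size, the last step increases the cost by at most a constant factor.

Call $C\subseteq X$ *closed* if $\mu(C)=\sum_{x\in C}\mu(x)$ lies in $M$. This is an integer program in fixed dimension and can be tested in polynomial time [15]. Disjoint unions of closed sets are closed. The instance is feasible if and only if $X$ is closed, which we assume from now on. Let $\operatorname{def}(C)$ be the $\ell_1$-distance from $\mu(C)$ to $M$.

We first run the method of Goemans and Williamson [11], weighting the dual variables by $\operatorname{def}$ in the analysis.

**Lemma 8.** *A forest $F$ on $X$ with closed components and length $r(F)=O(\mathrm{OPT})$ can be found in polynomial time.*

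**Proof:** By the sensitivity theorem of [5], there is a constant $\gamma$ with the following property. For all $\kappa\in\mathbb N^P$ and $z\in M$, some $\kappa'\in\mathbb N^P$ satisfies $A\kappa'=z$ and $\|\kappa'-\kappa\|_1\le\gamma\|z-A\kappa\|_1$. We deduce:

(∗) If disjoint sets $C_1,\dots,C_s$ have a closed union, then so does some subfamily that contains all non-closed $C_i$ and at most $\gamma\sum_i\operatorname{def}(C_i)$ closed ones.

To see this, choose $\kappa_i$ attaining $\operatorname{def}(C_i)$, and apply the property to $\kappa=\sum\kappa_i$ and $z=\sum\mu(C_i)$. The patterns in $(\kappa-\kappa')^+$ can be taken from at most $\gamma\sum\operatorname{def}(C_i)$ of the $\kappa_i$. Keep these sets and the non-closed ones. Subtracting the remaining $\kappa_i$ from $\kappa'$ leaves a nonnegative vector, which shows that the union of the kept sets is closed.

Start with the empty forest. Raise a variable $y_C$ at unit rate for each non-closed component $C$. Insert an edge between two components when the variables of the sets it leaves add up to its length. When all components are closed, inspect the edges in reverse order and delete each one whose removal leaves all components closed.

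In an optimal dispatching, at least $\operatorname{def}(C)$ cars enter or leave $C$. The variables of the sets separating two locations add up to at most their distance. Hence $\sum_Cy_C\operatorname{def}(C)\le\mathrm{OPT}$.

Fix a moment of the growth phase and contract the components present at that moment. The surviving edges inserted later form a forest on them, from which no edge can be removed without creating a non-closed component. Apply (∗) to the nodes of one of its trees. Every closed leaf belongs to the subfamily, since otherwise both the leaf and the rest of the tree would be closed.

In a tree, the degrees of the non-closed nodes add up to at most twice their number plus the number of closed leaves. These degrees therefore add up to at most $(2+\gamma)\sum\operatorname{def}(C)$. Integrating over time gives
$$r(F)=\sum_Cy_C\deg_F(C)\le(2+\gamma)\,\mathrm{OPT}.\qquad\square$$

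Choose $\kappa:X\to\mathbb N^P$ with $A\kappa(C)=\mu(C)$ for every component $C$ of $F$. Let $\lambda^*:X\to\mathbb R_{\ge0}^P$ minimize $\|\mu-A\lambda^*\|$. This is a linear program of value at most OPT. Put
$$\delta=\lambda^*-\kappa,\qquad B=[A,-A],\qquad u=(\delta^+,\delta^-),$$
so that $Bu=A\delta$. Let $\bar r$ be the shortest path distance obtained from $r$ by giving the edges of $F$ length zero. Since $\mu-A\kappa$ can be transported at no cost under $\bar r$, we have $\|Bu\|_{\bar r}\le\mathrm{OPT}$.

Fix a finite set $\Gamma$ of nonzero integer vectors generating the cone $\{g\ge0:Bg=0\}$. An *exchange* $h$ consists of a vector $g\in\Gamma$ and a location $x_h(p)$ for every $p$ in the support of $g$. We identify $h$ with the function that has $g_p$ units of coordinate $p$ at $x_h(p)$. Its *length* $\ell(h)$ is the $\bar r$-diameter of its locations.

There are polynomially many exchanges, so the weights in the next lemma can be found by linear programming. The lemma is dual to an elementary polyhedral analogue of the finiteness principle for Lipschitz selections [9].

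**Lemma 9.** *There are weights $z_h\ge0$ with $\sum_hz_hh=u$ and $\sum_hz_h\ell(h)=O(\mathrm{OPT})$.*

**Proof:** By duality it suffices to bound $\sum_{x,p}\varphi_p(x)u_p(x)$ for all $\varphi$ that satisfy $\sum_pg_p\varphi_p(x_h(p))\le\ell(h)$ for every exchange. Put
$$\tilde\varphi_p(x)=\max_{x'}\big(\varphi_p(x')-\bar r(x,x')\big).$$
This function is 1-Lipschitz for $\bar r$ and is at least $\varphi_p$. For fixed $x$ and $g\in\Gamma$, the maximizers form an exchange $h$. Therefore
$$g\cdot\tilde\varphi(x)\le\ell(h)-\sum_pg_p\,\bar r(x,x_h(p))\le0 .$$
By Farkas' lemma, the system $B^{\mathsf T}\psi\ge\tilde\varphi(x)$ is solvable for every $x$.

Solve it by Fourier–Motzkin elimination, always substituting back the admissible value nearest to zero. The solution $\psi(x)$ arises from $\tilde\varphi(x)$ by a fixed composition of linear maps, maxima and minima. It is thus $O(1)$-Lipschitz in $x$. Since $u\ge0$,
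$$\sum_x\varphi(x)\cdot u(x)\le\sum_x\psi(x)\cdot Bu(x)=O(\|Bu\|_{\bar r}).\qquad\square$$

An exchange that is short for $\bar r$ may be long for $r$, because it can run along $F$. The next lemma deals with this.

**Lemma 10.** *In polynomial time we can find a forest $F'$ and, for each exchange $h$, a component $K_h$ of $F'$ and a number $c(h)$, such that all locations of $h$ are within $r$-distance $c(h)$ of $K_h$ and*
$$r(F')+\sum_hz_hc(h)=O(\mathrm{OPT}).$$

**Proof:** Connect the locations of $h$ by a tree $E_h$ made of shortest $\bar r$-paths, so that $r(E_h\setminus F)=O(\ell(h))$. Give each edge of $F$ capacity $1$, and give every other edge $e$ capacity $\sum_{h:e\in E_h}z_h$. By Lemmas 8 and 9, the capacities have total cost $O(\mathrm{OPT})$.

Partition $X$ into *classes*, putting two locations together if every cut between them has capacity at least $1$. Each component of $F$ lies within a class. The capacities are a fractional solution of the Steiner forest problem of connecting each class. The algorithm of [11] returns a forest $F'$ that connects each class at no more than twice their cost.

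Take a Gomory–Hu tree [18] for the capacities and contract its edges of value at least $1$. The result is a tree on the classes, which we root. Let the *owner* of $h$ be a class of least depth among those met by $E_h$.

Suppose that $E_h$ meets a class $C$ other than its owner. Then $C$ is not the root, and the owner lies outside the subtree of $C$. So $E_h$ crosses the cut defined by this subtree. That cut has capacity less than $1$ and hence contains no edge of $F$. Consequently, the exchanges that meet $C$ without being owned by $C$ have total weight less than $1$.

Let $K_h$ be the component of $F'$ containing the owner of $h$. Let $c(h)$ be the length of $E_h$ without the edges of $F$ inside the owner. Following $E_h$ until it first reaches the owner proves the distance bound. Each edge of $F$ is counted with total weight less than $1$, so
$$\sum_hz_hc(h)\le\sum_hz_h\,r(E_h\setminus F)+r(F)=O(\mathrm{OPT}).\qquad\square$$

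**Theorem 11.** *For every fixed table $\mathcal S$ there are a constant $\alpha(\mathcal S)$ and a polynomial algorithm for MDP$(\mathcal S)$ that returns a feasible dispatching of cost at most $\alpha(\mathcal S)\cdot\mathrm{OPT}$ whenever a feasible dispatching exists.*

**Proof:** Group the exchanges by the pair $(K_h,g)$. In each group, decrease the weights by less than $1$ in total so that their sum becomes an integer. Call the new weights $\tilde z_h$, and let $\tilde u=\sum\tilde z_hh\le u$. Since $Bg=0$, we have $\|Bh\|=O(c(h)+r(K_h))$. Each component of $F'$ has $O(1)$ groups, so Lemma 10 gives $\|B(u-\tilde u)\|=O(\mathrm{OPT})$.

We now round the numbers $\tilde z_hg_p$. For each pair $(h,p)$, choose an *anchor* in $K_h$ within distance $c(h)$ of $x_h(p)$. For each component $K$ of $F'$, fix a closed walk of length $2r(K)$ through all its locations. We use two laminar families of sets of pairs $(h,p)$:

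- for each group and each $p$, the initial segments in the order in which the walk first visits the anchors;
- for each $x$ and $p$, the set of pairs $(h,p)$ with $x_h(p)=x$.

The incidence matrix of two laminar families is totally unimodular [18]. We can therefore find integers $n_{h,p}\ge0$ such that the sum over each of these sets is the fractional sum rounded up or down, and
$$\sum c(h)\,n_{h,p}\le\sum c(h)\,\tilde z_hg_p .$$
Let $u'$ place $n_{h,p}$ units of coordinate $p$ at $x_h(p)$. The second family ensures $u'\le\lceil u\rceil$.

For each group and each $p$, the fractional total is an integer and is therefore preserved. To transport the difference between the fractional and the rounded amounts, move both to their anchors and then balance them along the walk. By the first family, less than one unit crosses each step of the walk. Summing over all groups and all $p$, Lemma 10 gives $\|B(\tilde u-u')\|=O(\mathrm{OPT})$.

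Write $u'=(u'_+,u'_-)$ and put $\lambda=\kappa+u'_+-u'_-$. This function is integral. It is nonnegative because $u'_-\le\lceil\delta^-\rceil\le\kappa$. Finally,
$$\|\mu-A\lambda\|\le\|\mu-A\lambda^*\|+\|B(u-u')\|=O(\mathrm{OPT}),$$
so $\lambda$ yields the required dispatching. □
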